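\documentclass[11pt,reqno]{article}
\usepackage{fullpage,enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bJ}{\mathbf J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title{Optimal hitting times in the Gaussian spherical Sherrington--Kirkpatrick
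model: adaptive algorithms and the extreme eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $v$ be the top eigenvector of the $N\times N$ GOE coupling matrix of the
spherical Sherrington--Kirkpatrick model. Gradient flow takes time about
$N^{2/3}$ to reach a fixed overlap $\ep$ with $v$. We study the smallest hitting
time among all adaptive randomized algorithms that use one exact matrix--vector
product per step. For fixed $\ep\in(0,1)$ it has order $N^{1/3}$, with no
logarithm. For $\ep=\sqrt{1-\eta^2}$ with $1\ll\log(1/\eta)\ll N$, it is
asymptotic to $N^{1/3}(\frac32\log\frac1\eta)^{2/3}$, and the Lanczos method
attains this value. For $N^{-1/2}\ll\ep\ll1$, we give a variational formula for
the limit of the best probability of hitting by time $x(3\ep^2N)^{1/3}$. In this
last regime, Krylov methods with one starting vector are optimal when
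$x\le0.86$ and strictly suboptimal when $x\ge3$.
\end{abstract}

\section{Introduction}

The spherical Sherrington--Kirkpatrick (SSK) model \cite{KTJ} is the spin glass
with Hamiltonian
\[
H_{\bJ}(X)=X^T\bJ X,\qquad X\in\R^N,\quad \|X\|=1,
\]
where $\bJ$ is a random symmetric matrix. Its extrema are the extreme
eigenvectors of $\bJ$. The landscape has no spurious local extrema, yet its
dynamics are slow. Langevin dynamics ages at low temperature \cite{BDG}, and at
zero temperature the final relaxation begins only at times of order $N^{2/3}$
\cite{FPS}.

This slowness can be read as a statement about the average case cost of
computing an eigenvector; see \cite{DT} for related halting times. Yu \cite{Yu}
measures the cost by the first time $T_\ep$ at which the state has overlap $\ep$
with the extreme eigenvector. For gradient flow and for power iteration, he
places $T_\ep$ between the orders $N^{2/3}$ and $N^{2/3}\log N$. Both dynamics
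see the disorder only through the gradient $2\bJ X$ at the current state. We ask
how small $T_\ep$ can be for an arbitrary algorithm with this access to $\bJ$,
and which algorithm is best.

For the Lanczos method, the classical gap estimate \cite{Saad} gives error
$\eta$ after order $N^{1/3}\log(N/\eta)$ steps. The closest work to ours is that
of Zhang \cite{Zhang}, who studies $p(\bJ)b$ for Gaussian $\bJ$, one Gaussian
vector $b$ and a deterministic polynomial $p$. He shows that degree
$N^{1/3+o(1)}$ is necessary and sufficient. He also computes the limiting
expected squared overlap when the degree is proportional to $N^{1/3}$. This class
does not include methods that restart, use several vectors, or adapt to what they
have observed.

Lower bounds for all adaptive algorithms are known for matrices with a planted
spike \cite{SER}, for the hard edge of Wishart matrices \cite{BHSW}, and for
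worst case linear systems \cite{DEM}. We know of no sharp bound of this kind at
the edge of an unspiked Wigner matrix. A general reduction \cite{CDLLN} simulates
$k$ adaptive products by a block Krylov space with order $k$ starting vectors.
That reduction appears too generous here. One starting vector already yields
squared overlap of order $k^3/N$, so one expects it to give nothing beyond
$k\approx N^{1/4}$.

In this paper we treat all adaptive algorithms directly, for Gaussian disorder.
Section \ref{sec:small} concerns small overlaps. We show that an algorithm run
for $k=o(N^{1/3})$ steps is described asymptotically by a $k\times k$ correlation
matrix, and that every correlation matrix occurs. This gives the best overlap of
a single output (Theorem \ref{thm:one}) and the optimal law of $T_\ep$ for
$N^{-1/2}\ll\ep\ll1$ (Theorem \ref{thm:law}). The best strategy depends on the
time allowed (Theorem \ref{thm:phi}). One Lanczos run is optimal for short times.
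For longer times, two runs of half the length beat it.

Section \ref{sec:large} concerns overlaps close to one. For $N^{1/3}\ll k\ll N$,
the least error that any algorithm can reach in $k$ steps is
$\exp(-(\frac23+o(1))k^{3/2}N^{-1/2})$ (Theorem \ref{thm:large}). Thus the
superlinear convergence of Lanczos is optimal, including the constant. In Section
\ref{sec:fixed} we deduce that the optimal hitting time of a fixed overlap has
order exactly $N^{1/3}$ (Theorem \ref{thm:fixed}). For fixed $\ep$ we determine
only the order, not the optimal limit law.

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for
the Frobenius norm. Limits are taken as $N\to\infty$, and $a\ll b$ means
$a/b\to0$. The symbols $O_P$ and $o_P$ denote bounds in probability; for vectors
and matrices they refer to the norm. The letters $g,g_1,g_2,\dots$ denote
independent standard Gaussian variables. Positive constants $c,C$ may change
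from line to line.

\begin{defn}
The GOE matrix $\bJ$ of size $N$ is real symmetric, with independent centered
Gaussian entries on and above the diagonal and $\E J_{ij}^2=(1+\delta_{ij})/N$.
Its eigenvalues are $\lambda_1>\dots>\lambda_N$, and $v$ is a unit eigenvector
for $\lambda_1$.
\end{defn}

\begin{defn}\label{def:alg}
An \textbf{algorithm} is a sequence of unit vectors $X_1,X_2,\dots$ in $\R^N$
such that $X_k$ is a measurable function of $\bJ X_1,\dots,\bJ X_{k-1}$ and of a
random seed independent of $\bJ$. Its hitting time is
\[
T_\ep=\inf\{k\ge1:|X_k\cdot v|\ge\ep\}.
\]
It is a \textbf{Krylov algorithm} if
$X_k\in\spn(X_1,\bJ X_1,\dots,\bJ^{k-1}X_1)$ for all $k$. We write
$\sup_{\rm alg}$ and $\sup_{\rm Kry}$ for suprema over the two classes.
\end{defn}

The \emph{Lanczos basis} is the Gram--Schmidt orthonormalization
$q_1,q_2,\dots$ of $q_1,\bJ q_1,\bJ^2q_1,\dots$, where $q_1$ is a unit vector
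independent of $\bJ$. Its \emph{Ritz vector} $\hat v_k$ is a maximizer of
$H_{\bJ}$ among unit vectors in $\spn(q_1,\dots,q_k)$. The sequence
$q_1,\dots,q_k,\hat v_k,\hat v_k,\dots$ is a Krylov algorithm, which we call the
\emph{$k$-step Lanczos method}.

\begin{remark}
Definition \ref{def:alg} covers power iteration, block and restarted methods, and
time discretizations of gradient flow and Langevin dynamics. Since $-\bJ$ has the
law of $\bJ$, all results also hold for the bottom eigenvector. The lower bounds
cannot extend to every Wigner matrix in exact arithmetic. If the entries are
$\pm N^{-1/2}$, one product with a multiple of $(3,3^2,\dots,3^N)$ reveals the
whole matrix.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Small overlaps in the spherical SK model: the optimal hitting time law}
\label{sec:small}

In this section we study the first $o(N^{1/3})$ steps of an algorithm. We
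consider first a single iterate and then the hitting time.

\subsection{Main results}

Let $\omega_k=(1^2+2^2+\dots+k^2)^{1/2}$.

\begin{thm}\label{thm:one}
Let $1\le k=o(N^{1/3})$. For every $y>0$,
\[
\lim_{N\to\infty}\sup_{\rm alg}\P\big(\sqrt N\,|X_k\cdot v|\ge y\,\omega_k\big)
=\P(|g|\ge y).
\]
The limit is attained by $X_j=q_j$ for $j<k$ and
$X_k=\omega_k^{-1}\sum_{j\le k}jq_j$, where $(q_j)$ is the Lanczos basis.
\end{thm}

The weights $j$ are the edge values of the Chebyshev polynomials of the second
kind. They are the analogue of the Christoffel--Darboux filter in \cite{Zhang}.

The hitting time credits an algorithm with the best of its iterates, and this
changes the answer. Call a step function $u:[0,1]\to\{x\in\R^r:\|x\|=1\}$, with
$r\ge1$ arbitrary, a \emph{schedule}. Put
\[
S_u(t)=\int_0^tu(s)u(s)^Tds,\qquad
\Sigma_u=3\int_0^1S_u(t)u(t)u(t)^TS_u(t)\,dt,\qquad Z_u=\xi^T\Sigma_u\xi,
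\]
where $\xi$ is standard Gaussian in $\R^r$. For $x>0$ define
\[
\Phi(x)=\sup_u\P(Z_u\ge x^{-3}),\qquad \Phi_1(x)=\P(g^2\ge x^{-3}).
\]
A constant schedule represents one Lanczos run and has $Z_u=g^2$ in law. A
schedule that spends time $1/r$ on each of $r$ orthonormal vectors in turn
represents $r$ successive runs of equal length. It has $Z_u=\chi_r^2/r^3$ in law.

\begin{thm}\label{thm:law}
Let $N^{-1/2}\ll\ep\ll1$ and $\tau=(3\ep^2N)^{1/3}$. For every $x>0$,
\[
\lim_{N\to\infty}\sup_{\rm alg}\P(T_\ep\le x\tau)=\Phi(x),\qquad
\lim_{N\to\infty}\sup_{\rm Kry}\P(T_\ep\le x\tau)=\Phi_1(x).
\]
\end{thm}

\begin{thm}\label{thm:phi}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}[(i)]
\item If $0<x\le0.86$, then $\Phi(x)=\Phi_1(x)$.
\item If $x\ge3$, then $\Phi(x)\ge e^{-4/x^3}>\Phi_1(x)$.
\item If $x\ge3$, then $e^{-Cx^{3/2}}\le1-\Phi(x)\le e^{-cx^{3/2}}$.
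\end{enumerate}
\end{thm}

\begin{remark}
To reach a small fixed failure probability $\delta$ in Theorem \ref{thm:law}, a
Krylov algorithm needs order $\delta^{-2/3}\tau$ steps. The best algorithm needs
order $\log^{2/3}(1/\delta)\,\tau$ steps. This is consistent with Theorem
\ref{thm:one}: the near-optimal algorithms end by visiting a bounded list of
candidates, without knowing which one succeeds. They may depend on $x$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:one}}

All estimates below are proved along an arbitrary sequence of sizes
$N\to\infty$ and algorithms. They are therefore uniform over algorithms.

Given an algorithm, let $q_j$ be the normalized component of $X_j$ orthogonal to
$q_1,\dots,q_{j-1}$. If that component vanishes, choose any unit vector
orthogonal to them, in a measurable way. Let $\cF_j$ be generated by the seed and
$\bJ q_1,\dots,\bJ q_j$. Then $X_j$ and $q_j$ are $\cF_{j-1}$-measurable. Set
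\[
Q_j=[q_1,\dots,q_j],\qquad \Pi_j=I-Q_jQ_j^T,\qquad V_j=\Pi_j\R^N .
\]
Since $X_1,\dots,X_k\in\spn(q_1,\dots,q_k)$,
\begin{equation}\label{eq:span}
\{T_\ep\le k\}\subset\{\|Q_k^Tv\|\ge\ep\}.
\end{equation}
Define $a_j=q_j^T\bJ q_j$, $w_j=\Pi_j\bJ q_j$ and $\bJ_j=\Pi_j\bJ\Pi_j$.
Eigenvalues and functions of $\bJ_j$ always refer to its restriction to $V_j$.
The next lemma is the Gaussian form of the conditioning argument in
\cite{SER,BHSW}.

\begin{lemma}\label{lem:hidden}
Let $1\le j<N$ and $\sigma_j=\sqrt{1-j/N}$. Given $\cF_{j-1}$, the variables
$a_j,w_j,\bJ_j$ are independent, $a_j\sim\cN(0,2/N)$, $w_j\sim\cN(0,\Pi_j/N)$,
and $\bJ_j/\sigma_j$ is a GOE matrix of size $N-j$ on $V_j$. Moreover
$\cF_j=\cF_{j-1}\vee\sigma(a_j,w_j)$, and
\begin{equation}\label{eq:decomp}
\bJ=\sum_{i\le j}\big(a_iq_iq_i^T+w_iq_i^T+q_iw_i^T\big)+\bJ_j.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\bJ_{j-1}/\sigma_{j-1}$ is GOE on $V_{j-1}$ given $\cF_{j-1}$,
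which holds for $j=1$. The variables $a_j,w_j,\bJ_j$ are the blocks of
$\bJ_{j-1}$ in the $\cF_{j-1}$-measurable splitting $V_{j-1}=\R q_j\oplus V_j$.
Orthogonal invariance gives their law. The component of $\bJ q_j$ along $q_i$,
$i<j$, is $q_j\cdot\bJ q_i$, which is $\cF_{j-1}$-measurable. This identifies
$\cF_j$ and completes the induction.
\end{proof}

We need two facts about the spectral edge. First,
$N^{2/3}(\lambda_1-2,\lambda_2-2)$ converges in law to a pair with almost surely
distinct coordinates \cite{RRV}. Together with the symmetry $\bJ\to-\bJ$, this
gives
\begin{equation}\label{eq:edge}
\lambda_1=2+O_P(N^{-2/3}),\qquad \|\bJ\|=2+O_P(N^{-2/3}),\qquad
(\lambda_1-\lambda_2)^{-1}=O_P(N^{2/3}).
\end{equation}
Second, we need a bound on edge statistics without logarithmic losses. Let $\mu$
be the semicircle law on $[-2,2]$, and let
$\phi_\theta(x)=(\theta+(2-x)_+)^{-1}$ for $\theta>0$. From
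$\int(z-x)^{-1}d\mu=(z-\sqrt{z^2-4})/2$ we have, as $\theta\to0$,
\begin{equation}\label{eq:sc}
\int\phi_\theta\,d\mu=1+O(\sqrt\theta),\qquad
\int\phi_\theta^2\,d\mu=\frac{1+o(1)}{2\sqrt\theta}.
\end{equation}

\begin{lemma}\label{lem:stat}
For $p\in\{1,2\}$ and $\theta\ge N^{-2/3}$,
\[
\E\Big|\frac1N\sum_i\phi_\theta(\lambda_i)^p-\int\phi_\theta^p\,d\mu\Big|
\le CN^{-1/2}\theta^{3/4-p}.
\]
\end{lemma}

\begin{proof}
We compare with the GUE, as in \cite{OR}; see \cite{LS} for closely related edge
sums. Take an independent GOE matrix of size $N+1$, rescaled to have off-diagonal
variance $1/N$. By \cite{FR}, the even-numbered points in the union of the two
spectra have the law of the spectrum of a GUE matrix of size $N$ with entry
variance $1/N$. Let $n(x),n'(x),n''(x)$ count the points above $x$ in these three
spectra. Then $|n+n'-2n''|\le1$, and interlacing gives $0\le\E n'-\E n\le1$.
Hence
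\[
|\E n-\E n''|\le1,\qquad \Var n\le\Var(n+n')\le8\Var n''+2 .
\]
The GUE spectrum is determinantal with a Hermitian kernel, so
$\Var n''\le\E n''$. Also $\sup_x|\E n''(x)-N\mu((x,\infty))|\le C$ by \cite{GT}.
Thus $d(t)=n(2-t)-N\mu((2-t,\infty))$ satisfies
$\E|d(t)|\le C(1+N^{1/2}t^{3/4})$ for $t\ge0$. The difference in the lemma equals
$N^{-1}\int_0^\infty p(\theta+t)^{-p-1}d(t)\,dt$, and the bound follows.
\end{proof}

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal.
For such a matrix $K$, let $R(K)$ be its lower triangular part, including the
diagonal. The next result is the main step of this section.

\begin{prop}\label{prop:gauss}
Let $1\le k=o(N^{1/3})$. Each algorithm determines an $\cF_k$-measurable
$k\times k$ correlation matrix $K$ with the following property. On an extension
of the probability space there is a vector $\Gamma$, with law $\cN(0,K)$ given
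$\cF_k$, such that for a suitable sign of $v$,
\begin{equation}\label{eq:gauss}
\sqrt N\,Q_k^Tv=R(K)\Gamma+o_P(k^{3/2}).
\end{equation}
Every deterministic correlation matrix arises from some algorithm. The Lanczos
basis gives the matrix whose entries all equal one.
\end{prop}

\begin{proof}
Write $Q=Q_k$ and $\Pi=\Pi_k$.

\medskip\noindent\emph{1. The correlation matrix.}
The space $E_j=\spn(q_1,\dots,q_j,w_1,\dots,w_{j-1})$ is $\cF_{j-1}$-measurable
and has dimension at most $2j$. Write
\[
w_j=p_j+b_jf_j,\qquad p_j\in E_j,\quad f_j\perp E_j,\quad\|f_j\|=1,\quad b_j>0 .
\]
Since $f_i\in E_j$ for $i<j$, the matrix $F=[f_1,\dots,f_k]$ has orthonormal
columns. The matrix $L=Q^TF$ is strictly lower triangular. Put
\[
R=(I-L)^{-1},\qquad B=\Pi FR,\qquad K=B^TB .
\]
Using $LR=R-I$, we find
\begin{equation}\label{eq:poisson}
K=R^T(I-L^TL)R=R+R^T-I.
\end{equation}
(This is the Poisson kernel identity for the contraction $L$; compare the bound
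for nilpotent contractions in \cite{HH}.) Since $R$ is lower triangular with unit
diagonal, $K$ is a correlation matrix and $R=R(K)$.

Let $r_j^T$ be the $j$th row of $R$. The relation $R=I+LR$ shows inductively that
$r_j$ is $\cF_{j-1}$-measurable. Put $B_j=\Pi_j\sum_{i\le j}f_ir_i^T$, so that
$B_k=B$. Applying \eqref{eq:poisson} at each time $j\le k$ gives
\begin{equation}\label{eq:det}
\|r_j\|^2\le j,\qquad \|R\|\le k,\qquad \|B_j\|_F^2=j .
\end{equation}

\medskip\noindent\emph{2. Fluctuations of the observed products.}
Let $d_j=p_j+\frac12a_jq_j$ and $e_j=d_j+(b_j-1)f_j$. Set
$\Delta=[e_1,\dots,e_k]$ and $W=F+\Delta$. Then \eqref{eq:decomp} reads
\begin{equation}\label{eq:JW}
\bJ=WQ^T+QW^T+\bJ_k .
\end{equation}
Condition on $\cF_{j-1}$. The vector $d_j$ is centered Gaussian, lies in
$E_j\cap V_{j-1}$, and has covariance at most $I/N$. The vector $f_j$ is
symmetric and independent of $b_j$, and $Nb_j^2$ is chi-square with $N-\dim E_j$
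degrees of freedom. Since $|b_j-1|\le|b_j^2-1|$ and
$2(b_j-1)=(b_j^2-1)-(b_j-1)^2$, the conditional moments satisfy
\[
\E(b_j-1)^2\le C/N,\qquad |\E(b_j-1)|\le Ck/N,\qquad \E e_j=0,\qquad
\E\|e_j\|^2\le Cj/N .
\]
Hence $\Delta R=\sum_je_jr_j^T$ is a sum of martingale differences, and
$\E\|\Delta R\|_F^2\le Ck^3/N$. Next, $d_j\perp f_i$ for $i\ge j$, and
$d_j=\Pi_{j-1}d_j$. Therefore
\[
(FR)^T\Delta R=\sum_{j\le k}\big((b_j-1)r_j+B_{j-1}^Td_j\big)r_j^T .
\]
The $j$th summand is $\cF_j$-measurable. By \eqref{eq:det}, given $\cF_{j-1}$
its mean has Frobenius norm at most $Ckj/N$, and its expected squared Frobenius
norm is at most $Cj^2/N$. Subtracting the conditional means and summing shows
that the sum is $O_P((k^3/N)^{1/2})$. As $F^TF=I$, we obtain
\begin{equation}\label{eq:noise}
\|\Delta R\|_F=o_P(1),\qquad R^T(W^TW-I)R=o_P(1).
\end{equation}
In particular $\tilde B=\Pi WR=B+\Pi\Delta R$ satisfies
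$\|\tilde B\|_F^2=O_P(k)$.

\medskip\noindent\emph{3. The unexplored block.}
Let $n=N-k$. Let $\nu_1>\dots>\nu_n$ be the eigenvalues of $\bJ_k$, with unit
eigenvectors $\tilde v_i$ given independent random signs. Given $\cF_k$ and the
eigenvalues, these form a Haar distributed basis of $V_k$. Since
$k/N=o(N^{-2/3})$, interlacing and \eqref{eq:edge} give
$0\le\lambda_1-\nu_1=O_P(N^{-2/3})$. For $t\ge0$ set
\[
G(t)=\sum_{i\ge2}\frac{\tilde v_i\tilde v_i^T}{\nu_1+t-\nu_i},\qquad
G=G(\lambda_1-\nu_1).
\]
Fix $M\ge0$, and take $t=MN^{-2/3}$ and $\theta=n^{-2/3}$. Uniformly in $i\ge2$,
the numbers $\nu_1+t-\nu_i$ and $1/\phi_\theta(\nu_i/\sigma_k)$ differ by
$O_P(\theta)$. Both are at least $\min(\theta,\nu_1-\nu_2)$. By \eqref{eq:edge},
their ratio and its inverse are uniformly $O_P(1)$, so their reciprocals differ
by $O_P(\theta)\phi_\theta(\nu_i/\sigma_k)^2$. Lemma \ref{lem:stat} in size $n$
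and \eqref{eq:sc} now give
\begin{equation}\label{eq:trG}
n^{-1}\tr G(t)=1+O_P(N^{-1/3}),\qquad n^{-1}\tr G(t)^2=O_P(N^{1/3}).
\end{equation}
Here the omitted term $n^{-1}\phi_\theta(\nu_1/\sigma_k)$ is at most $n^{-1/3}$.

For a symmetric matrix $D$ and a uniform unit vector $\zeta\in\R^n$, the variable
$\zeta^TD\zeta$ has mean $n^{-1}\tr D$ and variance at most $2n^{-2}\tr D^2$. By
polarization, given $\cF_k$ and the eigenvalues,
\[
\E\big\|\tilde B^T\big(G(t)-n^{-1}\tr G(t)\,\Pi\big)\tilde B\big\|_F^2
\le C\|\tilde B\|_F^4\,\frac{\tr G(t)^2}{n^2},\qquad
\E\|G(0)\tilde B\|_F^2=\|\tilde B\|_F^2\,\frac{\tr G(0)^2}{n}.
\]
With \eqref{eq:trG} this gives $\tilde B^T(G(t)-\Pi)\tilde B=O_P(kN^{-1/3})$. On
the event $\lambda_1-\nu_1\le t$ we have $G(t)\preceq G\preceq G(0)$ and
$G^2\preceq G(0)^2$. Since $M$ is arbitrary,
\begin{equation}\label{eq:G}
\tilde B^T(G-\Pi)\tilde B=o_P(1),\qquad \|G\tilde B\|^2=O_P(kN^{1/3}).
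\end{equation}

\medskip\noindent\emph{4. The eigenvector equation.}
Write $Q^Tv=Rz$, and choose the sign of $v$ so that
$\alpha=\tilde v_1\cdot v\ge0$. Apply $\Pi$ to $\bJ v=\lambda_1v$. By
\eqref{eq:JW} we get $(\lambda_1-\bJ_k)\Pi v=\tilde Bz$, and so
\begin{equation}\label{eq:Piv}
\Pi v=\alpha\tilde v_1+G\tilde Bz .
\end{equation}
Apply $R^TQ^T$ to the same equation and insert \eqref{eq:Piv}. The result is
$Az=\alpha\tilde B^T\tilde v_1$, where
\begin{align*}
A&=R^T(\lambda_1-Q^TW-W^TQ)R-\tilde B^TG\tilde B\\
&=(I-Q^T\Delta R)^T(I-Q^T\Delta R)+(\lambda_1-2)R^TR-R^T(W^TW-I)R
-\tilde B^T(G-\Pi)\tilde B .
\end{align*}
The second line uses $\tilde B^T\tilde B=R^TW^T(I-QQ^T)WR$ and
$R-Q^TWR=I-Q^T\Delta R$. By \eqref{eq:edge}, \eqref{eq:det}, \eqref{eq:noise}
and \eqref{eq:G}, we have $A=I+o_P(1)$.

Let $\tilde\xi$ be $\tilde v_1$ times an independent $\chi_n$ variable, so that
$\tilde\xi\sim\cN(0,\Pi)$ given $\cF_k$. Then $\Gamma=B^T\tilde\xi$ has the
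required law. We have $\Gamma=O_P(\sqrt k)$,
$\tilde B^T\tilde\xi=\Gamma+o_P(1)$ and $\|\tilde\xi\|/\sqrt N\to1$ in
probability. Hence
\[
\sqrt N\,z=\alpha\Gamma+o_P(\sqrt k).
\]
It follows that $\|Rz\|^2=O_P(k^3/N)$ and $\|G\tilde Bz\|^2=O_P(k^2N^{-2/3})$.
Since $1=\|Rz\|^2+\alpha^2+\|G\tilde Bz\|^2$, we get $\alpha=1-o_P(1)$.
Multiplying the last display by $R$ proves \eqref{eq:gauss}.

\medskip\noindent\emph{5. Realizing a given matrix.}
Let $K_*$ be a correlation matrix, $R_*=R(K_*)$ and $L_*=I-R_*^{-1}$. Then $L_*$
is strictly lower triangular and $I-L_*^TL_*=R_*^{-T}K_*R_*^{-1}\succeq0$. So
$\|L_*\|\le1$, and there is a Cholesky factorization $I-L_*L_*^T=DD^T$. We take
$D$ lower triangular, with its $i$th column zero whenever $D_{ii}=0$. At step
$j$, choose a unit vector $h_j$ orthogonal to $q_i$ and $w_i$ for all $i<j$, and
set
\[
X_j=\sum_{i<j}(L_*)_{ji}f_i+\sum_{i\le j}D_{ji}h_i .
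\]
By induction, each $h_i$ with $D_{ii}\ne0$ lies in $E_i$. These $h_i$ and the
$f_i$ therefore form an orthonormal family. The Gram matrix of the $X_j$ is
$L_*L_*^T+DD^T=I$. Thus $q_j=X_j$, $L=L_*$ and $K=K_*$.

For the Lanczos basis, $q_{j+1}=f_j$. Then $L$ is the lower shift matrix, and all
entries of $K$ equal one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Write $X_k=Q_kc$, where $c$ is an $\cF_k$-measurable unit vector. Since
$\omega_k^2\ge k^3/3$, Proposition \ref{prop:gauss} gives
$\sqrt N\,X_k\cdot v=c\cdot R\Gamma+o_P(\omega_k)$, with $R=R(K)$. Given $\cF_k$,
the coordinate $(R\Gamma)_j=\sum_{i\le j}K_{ji}\Gamma_i$ has standard deviation
at most $j$. Hence
\begin{equation}\label{eq:trace}
\E\big[\|R\Gamma\|^2\mid\cF_k\big]\le\omega_k^2,
\end{equation}
and $c\cdot R\Gamma$ is conditionally centered Gaussian with variance at most
$\omega_k^2$. This proves the upper bound. For the Lanczos basis,
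$(R\Gamma)_j=j\Gamma_1$, so $c_j=j/\omega_k$ gives
$c\cdot R\Gamma=\omega_k\Gamma_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

We first relate correlation matrices to schedules. Write $K_{ij}=u_i\cdot u_j$
with unit vectors $u_1,\dots,u_k$, and let $u(t)=u_j$ for $t\in((j-1)/k,j/k]$. We
may realize $\cN(0,K)$ as $\Gamma_j=u_j\cdot\xi$. Then
$(R\Gamma)_j=k\,\xi\cdot S_u(j/k)u_j$, so
\begin{equation}\label{eq:riemann}
3k^{-3}\|R\Gamma\|^2=\xi^T\hat\Sigma\xi,\qquad
\hat\Sigma=\frac3k\sum_{j\le k}S_u(j/k)u_ju_j^TS_u(j/k).
\end{equation}
Since $\|S_u(t)\|\le1$ and $\|S_u(t)-S_u(s)\|\le|t-s|$, the trace norm of
$\hat\Sigma-\Sigma_u$ is at most $6/k$. In particular,
\begin{equation}\label{eq:L1}
\E\big|3k^{-3}\|R\Gamma\|^2-Z_u\big|\le6/k .
\end{equation}
Conversely, start from a fixed schedule $u$ and sample it by setting
$u_j=u(j/k)$. The sampled schedule differs from $u$ on a set of measure $O(1/k)$.
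So $\hat\Sigma\to\Sigma_u$ as $k\to\infty$.

\begin{lemma}\label{lem:sigma}
For every schedule, $\tr\Sigma_u\le1$, and the $i$th largest eigenvalue of
$\Sigma_u$ is at most $729\,i^{-3}$. The function $\Phi$ is continuous on
$(0,\infty)$.
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}\tr S_u(t)^3=3\|S_u(t)u(t)\|^2$ almost everywhere, and
$\tr S_u(1)=1$. Hence $\tr\Sigma_u=\tr S_u(1)^3\le1$.

For the eigenvalues we use a matrix form of Matsaev's weak type bound for
triangular truncation \cite{GK}, which has a short proof. Let $K$ be the
correlation matrix of the sampled schedule, and write $s_m$ for the $m$th largest
singular value. Since $R+R^T\succeq0$, for $a>0$ we have
\[
\det(I+a^2RR^T)\le\det\big((I+aR)(I+aR)^T\big)=(1+a)^{2k}\le e^{2ak}.
\]
With $a=1/s_m(R)$ the left side is at least $2^m$, so $s_m(R)\le3k/m$. Also
$s_m(K)\le k/m$, because $\tr K=k$. Hence $s_{3m-2}(RKR^T)\le9k^3/m^3$. The
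matrices $\hat\Sigma$ and $3k^{-3}RKR^T$ have the same nonzero eigenvalues. Take
$m=\lceil i/3\rceil$ and let $k\to\infty$.

Finally, let $y>0$ and $0<h<1$. If $\|\Sigma_u\|\ge\sqrt h$, then conditioning on
all but the top eigendirection gives $\P(Z_u\in[y,y+h])\le h^{1/4}$. Otherwise
$\E Z_u\le\sum_i\min(\sqrt h,729i^{-3})\le Ch^{1/3}$, and the same probability is
at most $Ch^{1/3}/y$. Both bounds are uniform in $u$, so $\Phi$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
The assumptions say that $1\ll\tau\ll N^{1/3}$.
\begin{enumerate}
\item Upper bound. Let $k=\lfloor x\tau\rfloor$. By \eqref{eq:span}, the event
$T_\ep\le x\tau$ implies $3k^{-3}N\|Q_k^Tv\|^2\ge x^{-3}$. Apply
\eqref{eq:gauss}, condition on $\cF_k$, and use \eqref{eq:L1}. For every $x'>x$
this gives $\P(T_\ep\le x\tau)\le\Phi(x')+o(1)$. Now let $x'\downarrow x$.

\item Lower bound. Fix a schedule $u$ in $\R^r$ and numbers $0<x'<x''<x$. Choose
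$\delta\in(0,1)$ with $(1-\delta)^2(x'')^3>(x')^3$. Let
$k=\lfloor x''\tau\rfloor$, and run for $k$ steps the algorithm that realizes
$K_{ij}=u(i/k)\cdot u(j/k)$. The vector $R\Gamma$ lies in the range of $RK$, a
deterministic space of dimension at most $r$. Take a $\delta$-net of its unit
sphere with at most $(3/\delta)^r$ points $c$, and use the vectors $Q_kc$ as the
next iterates. For large $N$ the total number of steps is at most $x\tau$. By
\eqref{eq:gauss},
\[
\max_c\sqrt N\,|Q_kc\cdot v|\ge(1-\delta)\|R\Gamma\|-o_P(k^{3/2}).
\]
By \eqref{eq:riemann}, $\|R\Gamma\|^2/(\ep^2N)$ converges in law to $(x'')^3Z_u$.
Therefore
\[
\liminf_{N\to\infty}\P(T_\ep\le x\tau)\ge\P\big((1-\delta)^2(x'')^3Z_u>1\big)
\ge\P\big(Z_u\ge(x')^{-3}\big).
\]
Take the supremum over $u$, and let $x'\uparrow x$.

\item Krylov algorithms. For these, \eqref{eq:span} holds with the Lanczos basis
started at $X_1$. For that basis $\|R\Gamma\|=\omega_k|\Gamma_1|$, which gives
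the upper bound $\Phi_1(x)$. The algorithm of Theorem \ref{thm:one} with
$k=\lfloor x\tau\rfloor$ attains it.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm:phi}}

We use the following consequence of the theorem of Sz\'ekely and Bakirov, whose
sharp threshold is $1.5364\ldots$

\begin{lemma}[\cite{SB}]\label{lem:SB}
Let $Z$ be a positive semidefinite quadratic form in centered Gaussian variables,
with $\E Z\le1$. Then $\P(Z\ge y)\le\P(g^2\ge y)$ for all $y\ge1.54$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:phi}]
(i) A constant schedule gives $\Phi\ge\Phi_1$. Since $0.86^{-3}>1.54$, the
reverse inequality follows from Lemmas \ref{lem:sigma} and \ref{lem:SB}.

(ii) Put $y=x^{-3}\le1/27$. Two equal runs give
$\Phi(x)\ge\P(\chi_2^2\ge8y)=e^{-4y}$. In this range
$4\sqrt y\,e^{y/2}<0.79<\sqrt{2/\pi}$. Hence
\[
1-e^{-4y}\le4y<\sqrt{2y/\pi}\,e^{-y/2}\le\P(g^2<y)=1-\Phi_1(x).
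\]

(iii) With $r=\lfloor x^{3/2}/2\rfloor$ equal runs, Chernoff's bound gives
\[
1-\Phi(x)\le\P(\chi_r^2\le r/4)\le(e^{3/4}/4)^{r/2}\le e^{-cx^{3/2}}.
\]
For the other direction, Lemma \ref{lem:sigma} shows that every $Z_u$ is
stochastically smaller than $Z=729\sum_ii^{-3}g_i^2$. Now let
$r=\lceil39x^{3/2}\rceil$, and consider the event
\[
g_i^2\le(i/r)^3\ \text{ for all }i\le r,\qquad\sum_{i>r}i^{-3}g_i^2\le r^{-2}.
\]
On this event $Z\le1458r^{-2}<x^{-3}$. The second condition has probability at
least $1/2$ by Markov's inequality. Also $\P(|g|\le a)\ge0.4a$ for $0\le a\le1$.
So the event has probability at least
$\frac12(0.4)^r(r!/r^r)^{3/2}\ge\frac12(0.4e^{-3/2})^r\ge e^{-Cx^{3/2}}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Overlaps close to one: the optimal superlinear rate}\label{sec:large}

In this section we study algorithms that run for much longer than $N^{1/3}$
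steps. The relevant quantity is now the part of $v$ that remains unexplored.

\begin{thm}\label{thm:large}
Let $N^{1/3}\ll k\ll N$ and $\Lambda=k^{3/2}N^{-1/2}$. For every fixed
$\delta>0$:
\begin{enumerate}[(i)]
\item $\displaystyle\sup_{\rm alg}\P\Big(\dist\big(v,\spn(X_1,\dots,X_k)\big)\le
e^{-(2/3+\delta)\Lambda}\Big)\to0$.
\item The Ritz vector satisfies
$\P\big(\dist(v,\R\hat v_k)\le e^{-(2/3-\delta)\Lambda}\big)\to1$.
\end{enumerate}
\end{thm}

\begin{corollary}\label{cor:large}
Let $\ep=\sqrt{1-\eta^2}$ with $1\ll\log(1/\eta)\ll N$, and put
$\tau=N^{1/3}\big(\frac32\log\frac1\eta\big)^{2/3}$. For every fixed
$\delta\in(0,1)$,
\[
\sup_{\rm alg}\P\big(T_\ep\le(1-\delta)\tau\big)\to0,
\]
while the Lanczos method with $\lfloor(1+\delta)\tau\rfloor-1$ steps has
$\P(T_\ep\le(1+\delta)\tau)\to1$.
\end{corollary}

Part (ii) is what one expects from the tridiagonal model \cite{DE} and its
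stochastic Airy limit \cite{RRV}, since the Airy function decays like
$\exp(-\frac23x^{3/2})$. See \cite{Kui} for Lanczos convergence rates when $k$ is
proportional to $N$. The main content of the theorem is part (i).

We keep the notation of Lemma \ref{lem:hidden}, and set
\[
\psi_j=q_j\cdot v,\qquad\rho_j=\|\Pi_jv\|,\qquad Y_j=\psi_j^2/\rho_j^2,\qquad
\kappa_j(z)=\frac1N\tr(z-\bJ_j)^{-2}.
\]
Here $Y_j\in[0,\infty]$, with $0/0=0$. Since $\rho_0=1$ and
$\rho_{j-1}^2=\rho_j^2+\psi_j^2$,
\begin{equation}\label{eq:tele}
-2\log\rho_k=\sum_{j\le k}\log(1+Y_j)\le\sum_{j\le k}Y_j .
\end{equation}
The next lemma says that $Y_j$ is unlikely to exceed $1/\kappa_j$ by much,
whatever the algorithm did earlier.

\begin{lemma}\label{lem:step}
For every algorithm, $1\le j<N$, $z\in\R$, $t,y,\kappa>0$ and
$\delta\in(0,\frac12]$,
\[
\P\big(Y_j\ge y,\ \lambda_1\le z,\ \kappa_j(z+t)\ge\kappa\big)
\le2\exp\Big(-\frac{\delta Nt^2}{4}\Big[(1-\delta)\kappa-\delta-\frac1y\Big]\Big).
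\]
\end{lemma}

\begin{proof}
Denote the right side by $2p$. Throughout the proof we condition on $\cF_{j-1}$
and $\bJ_j$. By Lemma \ref{lem:hidden}, the only remaining randomness is in
$a=a_j$ and $w=w_j$. The top eigenvalue $\lambda_0$ of the compression of $\bJ$
to $q_j^\perp$ does not depend on them. Let $\lambda'$ be the top eigenvalue of
\[
\bJ'=\bJ-t\Pi_j+(t/y)q_jq_j^T .
\]
If $Y_j\ge y$, then $v^T\bJ'v\ge\lambda_1$ and $\psi_j\ne0$. Since $\lambda_1$ is
almost surely simple,
\begin{equation}\label{eq:order}
Y_j\ge y\quad\Longrightarrow\quad\lambda_0<\lambda_1\le\lambda' .
\end{equation}
We may therefore assume that $\lambda_0<z$ and $\kappa_j(z+t)\ge\kappa$.

Fix $x\in(\lambda_0,z]$. The block of $x-\bJ$ on $\spn(q_1,\dots,q_{j-1})$ is
positive definite. Its Schur complement on $\R q_j\oplus V_j$ has the form
\[
\begin{pmatrix}a^0-a&-(w^0+w)^T\\-(w^0+w)&H\end{pmatrix},\qquad
0\prec H\preceq x-\bJ_j,
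\]
where $a^0,w^0,H$ do not depend on $(a,w)$. Let
$U_t=(w^0+w)^T(H+t)^{-1}(w^0+w)$, and define $U_0$ in the same way. Then
\[
\{\lambda_1\le x\}=\{a+U_0\le a^0\},\qquad
\{\lambda'\ge x\}=\{a+U_t\ge a^0-t/y\}.
\]
With $s=\delta t$, two applications of Markov's inequality give
\begin{equation}\label{eq:product}
\P(\lambda_1\le x)\,\P(\lambda'\ge x)\le
e^{Nst/(2y)}\ \E e^{-Ns(a+U_0)/2}\ \E e^{Ns(a+U_t)/2}.
\end{equation}
Let $h_i$ be the eigenvalues of $H$, and let $m_i$ be the coordinates of $w^0$ in
a corresponding orthonormal eigenbasis. Gaussian integration shows that the
product of the two expectations equals
\[
e^{Ns^2/2}\prod_i\Big(\frac{h_i(h_i+t)}{(h_i+s)(h_i+t-s)}\Big)^{1/2}
\exp\Big(\frac{Nsm_i^2}{2}\Big[\frac1{h_i+t-s}-\frac1{h_i+s}\Big]\Big).
\]
The square bracket is nonpositive because $t-s\ge s$. This removes the dependence
on $w^0$. Moreover,
\[
\frac{h_i(h_i+t)}{(h_i+s)(h_i+t-s)}=1-\frac{s(t-s)}{(h_i+s)(h_i+t-s)}
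\le\exp\Big(-\frac{s(t-s)}{(h_i+t)^2}\Big).
\]
Since $0\prec H\preceq z-\bJ_j$, monotonicity of eigenvalues gives
$\sum_i(h_i+t)^{-2}\ge N\kappa$. So the right side of \eqref{eq:product} is at
most
\[
\exp\Big(\frac{Ns}2\Big[\frac ty+s-(t-s)\kappa\Big]\Big)=p^2 .
\]

Because $a$ has a density, the function $x\mapsto\P(\lambda_0<\lambda_1\le x)$ is
continuous on $[\lambda_0,z]$. It vanishes at $\lambda_0$. If its value at $z$ is
at most $p$, we are done by \eqref{eq:order}. Otherwise choose $x$ where it
equals $p$. Then $\P(\lambda'\ge x)\le p$ by \eqref{eq:product}. By
\eqref{eq:order}, the event $Y_j\ge y$ is contained in
$\{\lambda_0<\lambda_1\le x\}\cup\{\lambda'\ge x\}$, which has probability at
most $2p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Put $\gamma=k/N$. Then $\gamma\to0$ and
$\Lambda=k\sqrt\gamma=N\gamma^{3/2}\to\infty$. Fix an integer $M\ge5$. Constants
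may depend on $M$, which tends to infinity after $N$.

\medskip\noindent\emph{1. Lower bound on the error.}
Let $\beta=1/M$ and $z=2+\beta\gamma$. For $0\le l\le M$ and $i\ge0$ set
\[
j_l=\lceil l\beta k\rceil,\qquad y_l=2\sqrt{(l+2)\beta\gamma},\qquad
t_i=4^i\beta\gamma .
\]
Let $i_*$ be the least $i\ge0$ with $t_i\ge N^{-1/3}$. Then $t_{i_*}\to0$,
$Nt_{i_*}^{3/2}\ge\sqrt N$ and $Nt_i^{3/2}=8^i\beta^{3/2}\Lambda$. Let $\Omega$
be the event that $\lambda_1\le z$ and
\begin{equation}\label{eq:good}
\kappa_{j_l}(z+t_i)\ge\frac{1-\beta}{2^iy_l}\qquad
\text{for all }1\le l\le M,\ 0\le i\le i_* .
\end{equation}

We claim that $\P(\Omega)\to1$. By \eqref{eq:edge}, $\P(\lambda_1\le z)\to1$. Fix
$l$ and $i$. Let $n=N-j_l$, and let $\bar\nu_1,\dots,\bar\nu_n$ be the
eigenvalues of the GOE matrix $\bJ_{j_l}/\sigma_{j_l}$. Define
\[
\theta=\frac{z+t_i}{\sigma_{j_l}}-2=(1+o(1))\big((l+1)\beta\gamma+t_i\big).
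\]
Uniformly in $l$ and $i\le i_*$, we have $n^{-2/3}\ll t_i\le\theta=o(1)$ and
$2\sqrt\theta\le(1+o(1))2^iy_l$. When $\lambda_1\le z$,
\[
\kappa_{j_l}(z+t_i)=\frac1n\sum_m(2+\theta-\bar\nu_m)^{-2}
\ge\frac1n\sum_m\phi_\theta(\bar\nu_m)^2 .
\]
By \eqref{eq:sc}, Lemma \ref{lem:stat} and Markov's inequality, the last quantity
is smaller than $(1-\beta)/(2^iy_l)$ with probability at most
$C(N\theta^{3/2})^{-1/2}\le C(8^i\Lambda)^{-1/2}$. Summing over $l$ and $i$
proves the claim.

On $\Omega$, interlacing extends \eqref{eq:good} from $\kappa_{j_l}$ to
$\kappa_j$ for every $j\le j_l$. Put $\bar y_l=y_l/(1-4\beta)$. Apply Lemma
\ref{lem:step} with $\delta=\beta$, $t=t_i$, $y=2^i\bar y_l$ and
$\kappa=(1-\beta)/(2^iy_l)$. Since $2^iy_l=2\sqrt{(l+2)t_i}\to0$ uniformly, the
bracket in the lemma is at least $\beta/(2^iy_l)$ for large $N$. Thus
\begin{equation}\label{eq:tail}
\P\big(\Omega,\ Y_j\ge2^i\bar y_l\big)\le2\exp(-cNt_i^{3/2})\qquad
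(j_{l-1}<j\le j_l,\ 0\le i\le i_*).
\end{equation}
For $i=i_*$ this is at most $2e^{-c\sqrt N}$. By a union bound, with probability
tending to one, for all $l$ and all $j_{l-1}<j\le j_l$,
\[
Y_j\le\bar y_l+\sum_{i<i_*}2^{i+1}\bar y_l\,
\mathbf 1\{\Omega,\ Y_j\ge2^i\bar y_l\}.
\]
By \eqref{eq:tail}, the sum of the last term over $j\le k$ has expectation at
most $C\Lambda\sum_{i\ge0}2^ie^{-c8^i\Lambda}=o(\Lambda)$. Now \eqref{eq:tele}
gives
\[
-\log\rho_k\le\frac{\Lambda}{1-4\beta}\sum_{l=1}^M\beta\sqrt{(l+2)\beta}
+o_P(\Lambda).
\]
As $M\to\infty$, the coefficient of $\Lambda$ tends to
$\int_0^1\sqrt s\,ds=\frac23$. Since
$\dist(v,\spn(X_1,\dots,X_k))\ge\rho_k$, this proves (i).

\medskip\noindent\emph{2. Upper bound on the error.}
In the Lanczos basis, $\bJ$ is tridiagonal with off-diagonal entries
$b_j=\|w_j\|\le\|\bJ\|$. Hence $(\lambda_1-\bJ_j)\Pi_jv=b_j\psi_jq_{j+1}$. If $P$
is a polynomial of degree at most $d$ with $P(\lambda_1)=1$, then $1-P(x)$ is
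divisible by $\lambda_1-x$. Therefore
\[
\Pi_jv-P(\bJ_j)\Pi_jv\in\spn(q_{j+1},\dots,q_{j+d}),
\]
and $\rho_{j+d}\le\|P(\bJ_j)\|\rho_j$. When $\lambda_1\ge\|\bJ_j\|$, a rescaled
Chebyshev polynomial gives
\[
\rho_{j+d}\le2\rho_j\exp\big(-d\arccosh(\lambda_1/\|\bJ_j\|)\big).
\]
Take $d=\lfloor k/M\rfloor$ and $j=d,2d,\dots,(M-2)d$. For these $j$, Lemma
\ref{lem:hidden} and \eqref{eq:edge} give
$\lambda_1/\|\bJ_j\|=1+(1+o_P(1))j/(2N)$. So the inverse hyperbolic cosine is
$(1+o_P(1))\sqrt{j/N}$, and $\rho=\rho_{(M-1)d}$ satisfies
\begin{equation}\label{eq:rho}
-\log\rho\ge\Lambda\sum_{l=1}^{M-2}\frac1M\sqrt{\frac lM}-o_P(\Lambda).
\end{equation}

To pass to the Ritz vector we use the standard localization identity. Let
$\chi_j=1$ for $j\le(M-1)d+1$, let $\chi_j=0$ for $j\ge Md+1$, and interpolate
linearly. The vector $v'=\sum_j\chi_j\psi_jq_j$ lies in $\spn(q_1,\dots,q_k)$,
and $\|v'\|^2\ge1-\rho^2$. The eigenvector equation gives
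\[
v'\cdot(\lambda_1-\bJ)v'=\sum_jb_j\psi_j\psi_{j+1}(\chi_j-\chi_{j+1})^2
\le\|\bJ\|\rho^2/d^2 .
\]
By the definition of $\hat v_k$,
\[
(\lambda_1-\lambda_2)\dist(v,\R\hat v_k)^2\le\lambda_1-H_{\bJ}(\hat v_k)
\le\frac{\|\bJ\|\rho^2}{d^2(1-\rho^2)}.
\]
In probability, $\rho\to0$ by \eqref{eq:rho}, and
$d^2(\lambda_1-\lambda_2)\to\infty$ by \eqref{eq:edge}. Hence
$\dist(v,\R\hat v_k)\le\rho$ with probability tending to one. The sum in
\eqref{eq:rho} tends to $\frac23$ as $M\to\infty$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:large}]
A unit vector $X$ has $|X\cdot v|\ge\ep$ if and only if $\dist(v,\R X)\le\eta$.
We have $N^{1/3}\ll\tau\ll N$ and $\frac23\tau^{3/2}N^{-1/2}=\log(1/\eta)$. Apply
Theorem \ref{thm:large}(i) with $k=\lfloor(1-\delta)\tau\rfloor$, and part (ii)
with $k=\lfloor(1+\delta)\tau\rfloor-1$, in each case with a sufficiently small
tolerance.
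\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fixed overlap: the order of the optimal hitting time}\label{sec:fixed}

We now return to the setting of \cite{Yu}, where $\ep$ does not depend on $N$.
The results of Sections \ref{sec:small} and \ref{sec:large} allow $k/N^{1/3}$ to
tend to zero or infinity arbitrarily slowly. This determines the order with no
logarithmic loss.

\begin{thm}\label{thm:fixed}
Fix $\ep,\delta\in(0,1)$. There are constants $C_1,C_2>0$, depending only on
$\ep$ and $\delta$, such that the following hold for all large $N$.
\begin{enumerate}[(i)]
\item Every algorithm satisfies $\P(T_\ep>C_1N^{1/3})\ge1-\delta$.
\item The Lanczos method with $\lfloor C_2N^{1/3}\rfloor-1$ steps satisfies
$\P(T_\ep\le C_2N^{1/3})\ge1-\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that (i) fails for every $C_1$. Then there are sizes $N_m\ge m^3$ and
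algorithms with $\P(T_\ep\le k_m)>\delta$, where
$k_m=\lfloor N_m^{1/3}/m\rfloor$. By \eqref{eq:gauss} and \eqref{eq:trace},
$\|Q_{k_m}^Tv\|=O_P(m^{-3/2})$ as $m\to\infty$. This contradicts \eqref{eq:span}.

Suppose that (ii) fails for every $C_2$. Then there are sizes $N_m\ge m^3$ with
$\P(|\hat v_{k_m}\cdot v|<\ep)>\delta$, where now
$k_m=\lfloor mN_m^{1/3}\rfloor-1$. Since $N_m^{1/3}\ll k_m\ll N_m$, this
contradicts Theorem \ref{thm:large}(ii).
\end{proof}

\begin{remark}
It remains open to find the limit of $\sup_{\rm alg}\P(T_\ep\le xN^{1/3})$ for
fixed $\ep$ and $x$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BDG} G.~Ben Arous, A.~Dembo, and A.~Guionnet. Aging of spherical spin
glasses. \emph{Probab. Theory Related Fields}, 120, 2001.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The
gradient complexity of linear regression. In \emph{COLT}, 2020. arXiv:1911.02212.

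\bibitem{CDLLN} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query
lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.

\bibitem{DT} P.~Deift and T.~Trogdon. Universality for the Toda algorithm to
compute the largest eigenvalue of a random matrix. \emph{Comm. Pure Appl. Math.},
71, 2018.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector
complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{DE} I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles.
\emph{J. Math. Phys.}, 43, 2002.

\bibitem{FR} P.~J. Forrester and E.~M. Rains. Interrelationships between
orthogonal, unitary and symplectic matrix ensembles. In \emph{Random Matrix
Models and Their Applications}, MSRI Publ. 40, 2001.

\bibitem{FPS} Y.~V. Fyodorov, A.~Perret, and G.~Schehr. Large time zero
temperature dynamics of the spherical $p=2$-spin glass model of finite size.
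\emph{J. Stat. Mech.}, 2015. arXiv:1507.08520.

\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Theory and Applications of
Volterra Operators in Hilbert Space}. Amer. Math. Soc., 1970.

\bibitem{GT} F.~G\"otze and A.~Tikhomirov. The rate of convergence for spectra of
GUE and LUE matrix ensembles. \emph{Cent. Eur. J. Math.}, 3, 2005.

\bibitem{HH} U.~Haagerup and P.~de la Harpe. The numerical radius of a nilpotent
operator on a Hilbert space. \emph{Proc. Amer. Math. Soc.}, 115, 1992.

\bibitem{KTJ} J.~M. Kosterlitz, D.~J. Thouless, and R.~C. Jones. Spherical model
of a spin-glass. \emph{Phys. Rev. Lett.}, 36, 1976.

\bibitem{Kui} A.~B.~J. Kuijlaars. Which eigenvalues are found by the Lanczos
method? \emph{SIAM J. Matrix Anal. Appl.}, 22, 2000.

\bibitem{LS} B.~Landon and P.~Sosoe. Fluctuations of the overlap at low
temperature in the 2-spin spherical SK model. \emph{Ann. Inst. Henri Poincar\'e
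Probab. Stat.}, 58, 2022.

\bibitem{OR} S.~O'Rourke. Gaussian fluctuations of eigenvalues in Wigner random
matrices. \emph{J. Stat. Phys.}, 138, 2010.

\bibitem{RRV} J.~A. Ram\'irez, B.~Rider, and B.~Vir\'ag. Beta ensembles,
stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.}, 24, 2011.

\bibitem{Saad} Y.~Saad. On the rates of convergence of the Lanczos and the
block-Lanczos methods. \emph{SIAM J. Numer. Anal.}, 17, 1980.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity
lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
arXiv:1804.01221.

\bibitem{SB} G.~J. Sz\'ekely and N.~K. Bakirov. Extremal probabilities for
Gaussian quadratic forms. \emph{Probab. Theory Related Fields}, 126, 2003.

\bibitem{Yu} T.~Yu. Analyzing dynamics and average case complexity in the
spherical Sherrington-Kirkpatrick model: a focus on extreme eigenvectors.
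arXiv:2401.03668, 2024.

\bibitem{Zhang} Y.~Zhang. Eigenvalue and eigenvector approximation for random
matrices using low-degree polynomials. arXiv:2609.28781, 2026.

\end{thebibliography}
\end{document}
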